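# Least Laplace Noise for Multi-user Pufferfish Privacy on Integer Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Lu, Yang and Zhang gave sufficient Laplace scales for hiding one user in a sum of independent reports. They asked on which secret pairs the presence probabilities matter. This paper answers that question for Laplace noise and reports in $\{0,\dots,d\}$.

The least private scale lies between two explicit values determined by the protected user. The larger is needed when nobody else attends. The smaller is approached as the expected number $m$ of other attendees grows, provided the system is *regular*: each other user puts enough probability on two consecutive values. The two values coincide for three of the four sets of secret pairs and for Bernoulli pairs.

For fixed distributions that first differ in the $k$th moment, regular systems and small $\epsilon$, the least scale has order
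$$\epsilon^{-1/k}+\epsilon^{-1}(1+m)^{-(k-1)/2}.$$
We find its leading constant as $\epsilon\to0$ and $m\to\infty$. For strict mean-preserving spreads, we locate an asymptotically sharp threshold beyond which the least scale equals the smaller value exactly. On an example of Ding et al., enough regular users lower the scale from $2/\epsilon$ to about $1.28/\sqrt\epsilon$ for small $\epsilon$.

## 1 Introduction

A published sum should say little about any one contributor. Differential privacy [3] enforces this for every fixed database. Pufferfish privacy [2] treats the data as random and compares the output distributions under two secrets. The randomness of the data can then do part of the work of the noise.

The standard calibrations use optimal transport. Song et al. [4] set the Laplace scale by the $\infty$-Wasserstein distance. Ding [5] computed it from the Kantorovich plan and proposed a relaxed condition, which Yang et al. [6] turned into an algorithm. A Rényi version appears in [7]. These calibrations are sufficient conditions.

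Ding, Lu, Yang and Zhang [1] applied this approach to a sum over independent users, each present with some probability. Their theorems cover four sets of secret pairs and involve only the protected user. They leave open when achievability depends on the presence probabilities.

We determine how far their scales can be lowered. Throughout, users are independent and reports lie in $\{0,\dots,d\}$. There are three contributions.

1. We bound the least Laplace scale between a floor $\underline\theta$ and a ceiling $\overline\theta$, both best possible. In regular systems, the privacy loss exceeds its floor by at most an explicit multiple of $1/m$ (Theorem 1). Presence probabilities can therefore matter exactly when $\underline\theta<\overline\theta$. They never matter for likelihood-ratio ordered pairs, so the best scales in Theorems 1–3 of [1] are optimal (Theorem 2).
2. For any fixed pair and regular systems, we find the least scale up to a factor $1+o(1)$ as $\epsilon\to0$ and $m\to\infty$, at any relative rates. Its order depends on $m$ if and only if the two means agree (Theorem 3).
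3. For strict mean-preserving spreads, regular systems and small $\epsilon$, the least scale equals $\underline\theta$ once the other users' sum has standard deviation above $(0.612\ldots+o(1))\,\underline\theta$. The constant is sharp (Theorem 4). On the example from [1], $\underline\theta$ has order $\epsilon^{-1/2}$, while the conditions of [4–6] require at least $1/\epsilon$ in every system.

Noiseless privacy [8, 9] also uses the other records as noise, but its guarantees for sums allow a failure probability. Here every output must be protected. The idea that generating functions decide what convolution can achieve goes back to Pólya's positivity theorem (see [11] for effective bounds), and Mu et al. [10] develop it for stochastic dominance. We also use Bernoulli-part extraction [12], the Fourier proof of the local limit theorem [13] and total positivity [14].

**Organization.** Section 2 recalls the existing calibrations, and Section 3 sets up the system. Section 4 contains the results. Two analytic lemmas are proved in the appendix.

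**Notation.** The point mass at $x$ is $\delta_x$, convolution is $*$, and $\varphi$ is the standard normal density. For a sequence $H$ on $\mathbb Z$, put $\hat H(z)=\sum_xH(x)z^x$ and $\nabla H(x)=H(x)-H(x-1)$. We write $\asymp$ for equality up to constant factors and $\sim$ when a ratio tends to $1$.

## 2 Preliminary

Let $X$ be a query answer, $S$ a secret and $\rho$ a prior belief. A release $Y$ is $(\epsilon,\mathbb S)$-pufferfish private [2] if
$$e^{-\epsilon}\le\frac{P_{Y|S}(y|s,\rho)}{P_{Y|S}(y|s',\rho)}\le e^\epsilon\tag{1}$$
for all $y$, all $(s,s')\in\mathbb S$ and all admitted $\rho$.

**Laplace noise.** We release $Y=X+N_\theta$, where $N_\theta$ is independent noise with density $e^{-|x|/\theta}/(2\theta)$. We always write $\tau=1/\theta$ and $\ell(x)=e^{-\tau|x|}$. For $\theta'>\theta$, a comparison of characteristic functions gives the known identity [15]
$$N_{\theta'}\overset{d}{=}N_\theta+I\,N'_{\theta'}.\tag{2}$$
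Here the three variables on the right are independent, and $I$ is a bit with $\Pr(I=0)=(\theta/\theta')^2$.

**Kantorovich mechanism.** Let $\pi^*$ be the monotone coupling of the laws of $X$ under the two secrets.

**Proposition 1** ([4–6]). *Inequality (1) holds for a given pair and prior if every row sum and every column sum of $(e^{|x-x'|/\theta}-e^\epsilon)\pi^*(x,x')$ is nonpositive. In particular, it holds for $\theta=\epsilon^{-1}\max_{(x,x')\in\operatorname{supp}\pi^*}|x-x'|$.*

We use this proposition only for comparison.

## 3 Multi-user System

Let $\mathcal V$ be a finite set of independent users. User $j$ is present with probability $\zeta_j$ and then reports $D_j\sim P_j$ on $\{0,\dots,d\}$. The contribution $X_j$ is $D_j$ if the user is present and $0$ otherwise. The query is $X=\sum_jX_j$, and the prior is $\rho=\{(\zeta_j,P_j)\}$.

Fix the protected user $i$ and put
$$Z=\sum_{j\ne i}X_j,\qquad m=\sum_{j\ne i}\zeta_j,\qquad\mu=\mathbb EZ,\qquad\sigma^2=\operatorname{Var}Z.$$
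Let $p_Z$ be the mass function of $Z$. The formulas in [1, Section 3.1] keep all other users present, so their presence probabilities cancel. We average over attendance. The setting of those formulas is the case $\zeta_j=1$ for all $j\ne i$.

For $0<\gamma\le1$, call the system **$\gamma$-regular** if every $j\ne i$ has an integer $x_j$ with
$$\Pr(X_j=x_j)\ge\gamma\zeta_j/2,\qquad\Pr(X_j=x_j+1)\ge\gamma\zeta_j/2.$$
For instance, users with the laws in [1, Table 2] form a $0.4$-regular system for all presence probabilities.

In a regular system, $X_j$ can be generated so that it equals $x_j$ plus a fair bit with probability $\gamma\zeta_j$. Hence
$$\gamma m/4\le\sigma^2\le d^2m.\tag{3}$$

### 3.1 Secret

Each secret pair in [1] specifies two laws $P,Q$ for $X_i$. We assume $P\ne Q$.

| Set | What is hidden | Pair of laws |
|---|---|---|
| $\mathbb S_{a,b}$ | report $a$ or report $b$ | $(\delta_a,\delta_b)$ |
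| $\mathbb S_{a,\perp}$ | report $a$ or absence | $(\delta_a,\delta_0)$ |
| $\mathbb S_{P,\perp}$ | report drawn from $P$ or absence | $(P,\delta_0)$ |
| $\mathbb S_{P,Q}$ | report drawn from $P$ or from $Q$ | $(P,Q)$ |

Put $g(y)=\mathbb E\,\ell(y-Z)$. The privacy loss and the least scale are
$$L_\rho(\theta)=\sup_{y\in\mathbb R}\left|\log\frac{(P*g)(y)}{(Q*g)(y)}\right|,\qquad\theta^*=\inf\{\theta>0:L_\rho(\theta)\le\epsilon\}.$$

**Lemma 1.** *The supremum is attained at an integer and is at most $d/\theta$. It is continuous and nonincreasing in $\theta$. Adding users cannot increase it.*

*Proof.* For integers $x,y$ and $0\le r\le1$,
$$\ell(y+r-x)=\frac{\sinh(\tau(1-r))}{\sinh\tau}\,\ell(y-x)+\frac{\sinh(\tau r)}{\sinh\tau}\,\ell(y+1-x).$$
So the ratio at $y+r$ lies between the ratios at $y$ and $y+1$. The ratio is also constant on $y\le0$ and on $y\ge d|\mathcal V|$. The loss is thus a maximum over finitely many integers, which gives continuity.

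The bound $d/\theta$ holds because $\log g$ is $\tau$-Lipschitz. Adding a user adds an independent variable to $Y$, and by (2) so does raising $\theta$. Both operations preserve (1). ∎

A scale $\theta>0$ is therefore private exactly when $\theta\ge\theta^*$. For several pairs or priors, the least scale is the supremum of the individual ones, so we treat one pair and one prior at a time.

## 4 Least Laplace Scale on Different $\mathbb S$

### 4.1 Bounds for All Secret Pairs

Let $\overline L$ and $\overline\theta$ be the loss and the least scale when $Z=0$. By the proof of Lemma 1,
$$\overline L(\theta)=\max_{y\in\{0,\dots,d\}}\left|\log\frac{\mathbb E_Pe^{-|y-D|/\theta}}{\mathbb E_Qe^{-|y-D|/\theta}}\right|.$$
Also define
$$\kappa(t)=\log\frac{\mathbb E_Pe^{tD}}{\mathbb E_Qe^{tD}},\qquad\underline L(\theta)=\max_{|t|\le1/\theta}|\kappa(t)|,\qquad\underline\theta=\frac1{\min\{|t|:|\kappa(t)|=\epsilon\}},$$
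with $\underline\theta=0$ if no such $t$ exists.

**Theorem 1.** *In every system, for all $\theta,\epsilon>0$,*
$$\underline L(\theta)\le L_\rho(\theta)\le\overline L(\theta),\qquad\underline\theta\le\theta^*\le\overline\theta.$$
*The upper bounds are equalities when $m=0$. If the system is $\gamma$-regular and $m>0$, then*
$$L_\rho(\theta)\le\underline L(\theta)+\frac{d^2e^{(d+1)/\theta}}{\gamma m}.\tag{4}$$

*Proof.* The bounds by $\overline L$ and $\overline\theta$ follow from Lemma 1.

For the lower bounds, suppose $L_\rho(\theta)\le\epsilon$. Then $e^\epsilon Q*g-P*g$ is nonnegative and has positive integral. Integrating it against $e^{ty}$, for $|t|<\tau$, gives
$$\big(e^\epsilon\mathbb E_Qe^{tD}-\mathbb E_Pe^{tD}\big)\int e^{ty}g(y)\,dy>0.$$
Together with the symmetric inequality, this shows $|\kappa(t)|<\epsilon$ for $|t|<\tau$. Hence $\theta\ge\underline\theta$ and $\underline L(\theta)\le\epsilon$. Since $\epsilon$ was arbitrary, both lower bounds follow.

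To prove (4), we first treat a sum of fair bits. We then show that a regular system contains many such bits even after conditioning on the output.

*Step 1: $K$ fair bits.* Let $g_K$ be $g$ when $Z$ is a sum of $K\ge1$ fair bits. On $\mathbb Z$ it is log-concave, being a convolution of log-concave sequences.

Fix an integer $y$. Reweight the law of the bits by $\ell(y-T)$, where $T$ is their sum. Denote the new expectation by $\mathbb E'$ and put $\bar T=\mathbb E'T$. Flipping one bit changes the weight by a factor of at most $e^\tau$. So both $\bar T$ and $K-\bar T$ are at least $K/(1+e^\tau)$.

Shift the index in the binomial sum, drop a nonnegative end term, and apply Jensen's inequality. This gives
$$\frac{g_K(y+1)}{g_K(y)}\ge\mathbb E'\frac{K-T}{T+1}\ge\frac{K-\bar T}{\bar T+1},\qquad\frac{g_K(y-1)}{g_K(y)}\ge\mathbb E'\frac T{K-T+1}\ge\frac{\bar T}{K-\bar T+1}.$$
Multiplying the two inequalities,
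$$0\le\log\frac{g_K(y)^2}{g_K(y-1)g_K(y+1)}\le\frac1{\bar T}+\frac1{K-\bar T}\le\frac{8e^\tau}{K+1}.$$
The outer bounds also hold for $K=0$, where the logarithm lies in $[0,2\tau]$.

It follows that $x\mapsto\log g_K(y-x)$ exceeds its chord on $\{0,\dots,d\}$ by an amount between $0$ and
$$\eta_K=\frac{d^2}8\cdot\frac{8e^\tau}{K+1}=\frac{d^2e^\tau}{K+1}.$$
The chord has some slope $t\in[-\tau,\tau]$. Thus $(P*g_K)(y)$ lies between $g_K(y)\mathbb E_Pe^{tD}$ and $e^{\eta_K}$ times that value, and likewise for $Q$. Consequently,
$$\left|\log\frac{(P*g_K)(y)}{(Q*g_K)(y)}\right|\le\underline L(\theta)+\eta_K.\tag{5}$$

*Step 2: regular systems.* Generate each $X_j$ using an independent flag $I_j\sim\mathrm{Bernoulli}(\gamma\zeta_j)$, so that $X_j$ is $x_j$ plus a fair bit when $I_j=1$. Put $K=\sum_jI_j$ and $g^I(y)=\mathbb E[\ell(y-Z)\mid I]$. Given $I$, the variable $Z$ is a sum of $K$ fair bits and an independent integer. So (5) holds with $g^I$ in place of $g_K$.

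Fix an integer $y$, and let $\mathbb E''$ reweight the law of $I$ by $(Q*g^I)(y)$. By (5) and Jensen's inequality,
$$\frac{(P*g)(y)}{(Q*g)(y)}\ge e^{-\underline L(\theta)}\,\mathbb E''e^{-\eta_K}\ge e^{-\underline L(\theta)-\mathbb E''\eta_K}.$$

Changing one flag changes only the law of one contribution in $[0,d]$. It therefore changes $(Q*g^I)(y)$ by a factor of at most $e^{d\tau}$. Under the reweighted law, and given all other flags, $I_j=1$ has probability at least $e^{-d\tau}\gamma\zeta_j$. Averaging out the flags one at a time gives
$$\mathbb E''x^K\le\exp\big(-(1-x)e^{-d\tau}\gamma m\big),\qquad0\le x\le1.$$
Integration over $x$ yields $\mathbb E''[1/(K+1)]\le e^{d\tau}/(\gamma m)$. This proves one direction of (4). Exchanging $P$ and $Q$ proves the other. ∎

**Corollary 1.** *Fix $P,Q,\epsilon,d$ and $\gamma$. Along $\gamma$-regular systems, $\theta^*\to\underline\theta$ as $m\to\infty$. There is a system in which changing the presence probabilities changes $\theta^*$ if and only if $\underline\theta<\overline\theta$.*

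*Proof.* If $\theta>\underline\theta$, then $\underline L(\theta)<\epsilon$, so (4) makes $\theta$ private for large $m$. If $\underline\theta<\overline\theta$, take sufficiently many users who report fair bits and move their $\zeta_j$ from $0$ to $1$. If $\underline\theta=\overline\theta$, Theorem 1 determines $\theta^*$. ∎

### 4.2 Pufferfish Privacy on $\mathbb S_{a,b}$, $\mathbb S_{a,\perp}$ and $\mathbb S_{P,\perp}$

Call $P,Q$ *likelihood-ratio ordered* if, possibly after exchanging them, $P(x')Q(x)\ge P(x)Q(x')$ for all $x<x'$.

**Theorem 2.** *For likelihood-ratio ordered laws on $\{0,\dots,d\}$, every system has $\theta^*=\underline\theta=\overline\theta$. In particular:*

- *On $\mathbb S_{a,b}$, $\theta^*=|a-b|/\epsilon$. On $\mathbb S_{a,\perp}$, $\theta^*=a/\epsilon$.*
- *On $\mathbb S_{P,\perp}$, $\theta^*$ is the root of $\mathbb E_Pe^{D/\theta}=e^\epsilon$.*
- *For Bernoulli laws with parameters $p<q$, put $\Delta=\max\{q-e^\epsilon p,\ 1-p-e^\epsilon(1-q)\}$. Then $\theta^*=0$ if $\Delta\le0$, and otherwise*
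$$\theta^*=1\Big/\log\Big(1+\frac{e^\epsilon-1}\Delta\Big).$$

*Proof.* We use the composition formula of total positivity [14]. For $y<y'$, the quantity $(P*\ell)(y')(Q*\ell)(y)-(P*\ell)(y)(Q*\ell)(y')$ equals
$$\sum_{x<x'}\big[P(x')Q(x)-P(x)Q(x')\big]\big[\ell(y'-x')\ell(y-x)-\ell(y'-x)\ell(y-x')\big].$$
The first bracket is nonnegative by assumption. The second is nonnegative because $|y'-x'|+|y-x|\le|y'-x|+|y-x'|$.

So $(P*\ell)/(Q*\ell)$ is monotone, with extreme values $e^{\kappa(-\tau)}$ and $e^{\kappa(\tau)}$. Thus $\overline L\le\underline L$, and every $\theta>\underline\theta$ is private.

All the listed pairs are ordered. For point masses, $\kappa(t)=(a-b)t$. For $(P,\delta_0)$ and $t>0$, Cauchy–Schwarz gives $0\le-\kappa(-t)\le\kappa(t)$, so the positive root determines $\underline\theta$.

For Bernoulli laws, the equation $|\kappa(t)|=\epsilon$ with $t>0$ reads $(e^t-1)(q-e^\epsilon p)=e^\epsilon-1$. With $t<0$ it reads $(e^{|t|}-1)(1-p-e^\epsilon(1-q))=e^\epsilon-1$. ∎

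**Remark 1.** The relaxed Bernoulli condition in [1, Lemma 2] is written in terms of the other users' statistics, but the least scale does not depend on them. For $p=0.2$, $q=0.9$ and $\epsilon=0.001$, it is about $700$. The value of about $624$ plotted in [1, Figure 8] is therefore too small for (1).

### 4.3 Pufferfish Privacy on $\mathbb S_{P,Q}$

Let $k$ be the first order at which the moments of $P$ and $Q$ differ, and put
$$c=\frac{|\mathbb E_PD^k-\mathbb E_QD^k|}{k!}.$$
Then $\kappa(t)=\pm ct^k+O(|t|^{k+1})$, so
$$\underline L(\theta)\sim c\,\theta^{-k}\quad(\theta\to\infty),\qquad\underline\theta\sim(c/\epsilon)^{1/k}\quad(\epsilon\to0).\tag{6}$$

The approach to this floor is described by a function that depends only on $k$. For $u>0$, define
$$G_u(v)=\int e^{-u|v-\xi|}\varphi(\xi)\,d\xi,\qquad J_k(u,v)=\frac{G_u^{(k)}(v)}{u\,G_u(v)},\qquad F_k(u)=u\sup_v|J_k(u,v)|.$$

**Lemma 2.**

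(a) *$J_k$ extends continuously to $[0,\infty)\times[-\infty,\infty]$, and $F_k(u)/u$ extends to a positive continuous function on $[0,\infty)$.*

(b) *$F_k$ is strictly increasing.*

(c) *There is a finite $u_k$ such that $F_k(u)>u^k$ for $0<u<u_k$ and $F_k(u)=u^k$ for $u\ge u_k$. Moreover, $u_1=0$, and $u_k>0$ for $k\ge2$.*

(d) *Let $R(u)=\int_0^\infty e^{-\xi-\xi^2/(2u^2)}d\xi$. Then*
$$\min_v\frac{J_2(u,v)}u=1-\frac1{R(u)},\qquad F_2(u)=u^2\max\Big\{1,\frac1{R(u)}-1\Big\}.$$
*Hence $u_2=0.612\ldots$ is the root of $R(u)=1/2$.*

The proof is in Appendix A.

**Theorem 3.** *Fix $d$, $\gamma$ and $P\ne Q$. As $\epsilon\to0$ and $m\to\infty$ at any relative rates, uniformly over $\gamma$-regular systems,*
$$\theta^*\sim\frac\sigma{F_k^{-1}(\epsilon\sigma^k/c)}.\tag{7}$$
*Also, for all $\epsilon\le\epsilon_0$ and all $\gamma$-regular systems, including those with small $m$,*
$$\theta^*\asymp\frac1{\epsilon^{1/k}}+\frac1{\epsilon\,(1+m)^{(k-1)/2}}.\tag{8}$$
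*The number $\epsilon_0>0$ and the constants in (8) depend only on $P,Q,d,\gamma$.*

*Proof.* We first show that, as $\theta\to\infty$ and $m\to\infty$,
$$L_\rho(\theta)\sim c\,\sigma^{-k}F_k(u),\qquad u=\sigma/\theta.\tag{9}$$

*Step 1: $u\le U$ for a fixed $U$.* Factor $\hat P-\hat Q=(1-z)^k\hat H$, so that $|\hat H(1)|=c$. On the integers,
$$(P-Q)*g=(\nabla\ell)*(H*\nabla^{k-1}p_Z).$$
Fix an integer $y$ and put $v=(y-\mu)/\sigma$. Write the convolution sum over $x$ as $\sigma\int d\xi$, with $x=\lfloor\mu+\sigma\xi\rfloor$. For $\xi\ne v$,
$$\nabla\ell(y-x)=\tau\operatorname{sgn}(\xi-v)\,e^{-u|v-\xi|}\,(1+O(\tau)).$$
Lemma 3 in Appendix B gives, uniformly in $\xi$,
$$(H*\nabla^{k-1}p_Z)(x)=\sigma^{-k}\big(\hat H(1)\varphi^{(k-1)}(\xi)+o(1)e^{-(U+1)|\xi|}\big).$$
Since $e^{-u|v-\xi|}\le e^{-u|v|}e^{U|\xi|}$, integration yields
$$((P-Q)*g)(y)=\tau\sigma^{1-k}\big(\hat H(1)\,G_u^{(k)}(v)/u+o(1)e^{-u|v|}\big).$$

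In the same way, Lemma 3 applied to $Q*p_Z$ gives $(Q*g)(y)=G_u(v)+o(1)e^{-u|v|}$. Jensen's inequality gives $G_u(v)\ge e^{-U}e^{-u|v|}$, and $J_k$ is bounded for $u\le U$. Hence, uniformly over integers $y$,
$$\log\frac{(P*g)(y)}{(Q*g)(y)}=\tau\sigma^{1-k}\big(\hat H(1)J_k(u,v)+o(1)\big).\tag{10}$$

The values of $v$ form a grid of mesh $1/\sigma\to0$. By Lemma 2(a), the supremum of $|J_k|$ on this grid is $F_k(u)/u+o(1)$, and $F_k(u)/u$ is bounded away from zero. This proves (9) for $u\le U$.

*Step 2: $u>U$, with $U=u_k+2$.* Delete users one at a time until $u\le U$. Each deletion lowers $\sigma$ by at most $d$. For $\theta\ge d$, the remaining system has $u\in[u_k+1,U]$, so its $m$ tends to infinity by (3).

By Step 1 and Lemma 2(c), its loss is $(1+o(1))c\,\theta^{-k}$. By Lemma 1, this bounds the original loss from above. Theorem 1 and (6) give the same bound from below. Since $\sigma^{-k}F_k(u)=\theta^{-k}$ in this range, (9) follows.

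*Step 3: inversion.* Let $\tilde\theta$ be the right side of (7). Since $F_k(u)\ge u^k$, we have $\tilde\theta\ge(c/\epsilon)^{1/k}\to\infty$.

Fix $\lambda>1$. The ratio $F_k(\lambda u)/F_k(u)$ is continuous and greater than $1$, with limits $\lambda$ at $0$ and $\lambda^k$ at infinity. Its infimum is therefore greater than $1$. By (9), eventually
$$L_\rho(\lambda\tilde\theta)<\epsilon<L_\rho(\tilde\theta/\lambda).$$
This proves (7).

Lemma 2 gives $F_k^{-1}(x)\asymp\min\{x,x^{1/k}\}$. So (7) and (3) imply (8) for $\epsilon\le\epsilon_0$ and $m\ge m_0$, for suitable $\epsilon_0$ and $m_0$.

For $m<m_0$, we have $\theta^*\le d/\epsilon$. Now add always-present users who report fair bits until $m\in[m_0,m_0+1]$. This cannot increase $\theta^*$, and the enlarged system needs a scale of order $1/\epsilon$. Thus (8) holds for all $m$. ∎

If the means differ, the least scale has order $1/\epsilon$ whatever the presence probabilities. If they agree, it falls from order $1/\epsilon$ to order $\epsilon^{-1/k}$ as $m$ grows to order $\epsilon^{-2/k}$.

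More precisely, suppose $\sigma/\underline\theta\to u\in(0,\infty)$ as $\epsilon\to0$. Then
$$\theta^*/\underline\theta\to u/F_k^{-1}(u^k),$$
and this limit equals $1$ if and only if $u\ge u_k$.

**Remark 2.** The order $d^2/m$ in (4) is optimal. Take $d$ even, $P=(\delta_0+\delta_d)/2$ and $Q=\delta_{d/2}$. Let $Z$ be a sum of $m$ fair bits, and let $\theta=\sigma/u$ for a fixed $u<u_2$. By (6) and (9), $L_\rho-\underline L\sim(F_2(u)-u^2)\,d^2/(2m)$.

**Remark 3.** Every $k\le d$ occurs, and regularity cannot simply be dropped. Let $P$ and $Q$ be $\mathrm{Binomial}(k,1/2)$ conditioned to be even and odd, respectively. Then $\hat P-\hat Q=2^{1-k}(1-z)^k$. If $Z$ is always even, the sums of $P*g$ and $Q*g$ over the even integers have ratio $\cosh\tau$. So $\theta^*=\Omega(\epsilon^{-1/2})$ for every $m$, and (8) fails when $k\ge3$.

#### 4.3.1 Mean-preserving spreads

Call $P$ a *strict mean-preserving spread* of $Q\ne P$ if their means agree and
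$$\mathbb E_P|D-y|>\mathbb E_Q|D-y|$$
for every integer $y$ strictly between the extreme points of $\operatorname{supp}P\cup\operatorname{supp}Q$. For such pairs and small $\epsilon$, finitely many users reach the floor exactly.

**Theorem 4.** *Fix $d$, $\gamma$, a strict mean-preserving spread $P$ of $Q$, and $0<\nu<u_2$. For all sufficiently small $\epsilon$, every $\gamma$-regular system satisfies*
$$\theta^*=\underline\theta\quad\text{if }\sigma\ge(u_2+\nu)\,\underline\theta,\qquad\qquad\theta^*>\underline\theta\quad\text{if }\sigma\le(u_2-\nu)\,\underline\theta.$$

*Proof.* Translate $P$ and $Q$ so that the extreme points are $0$ and $n$. Then $\hat P-\hat Q=(1-z)^2\hat H$, where
$$H(x)=\tfrac12\big(\mathbb E_P|D-x-1|-\mathbb E_Q|D-x-1|\big)>0,\qquad0\le x\le n-2.$$
So $k=2$, $c=\hat H(1)$ and $\kappa(t)=ct^2+O(|t|^3)$.

For small $\epsilon$, let $-t_-<0<t_+$ be the roots of $|\kappa|=\epsilon$ nearest to $0$ on each side. Both satisfy $\kappa=\epsilon$ and tend to $0$. Take $\theta=\underline\theta$, so that $\tau=\min\{t_-,t_+\}$ and $c\tau^2\sim\epsilon$.

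*The inequality $P*g\le e^\epsilon Q*g$.* Factor
$$e^\epsilon\hat Q(z)-\hat P(z)=(e^{t_+}-z)(z-e^{-t_-})\hat H_\epsilon(z).$$
The quotient has degree at most $n-2$, and its coefficients tend to those of $\hat H$. They are therefore positive for small $\epsilon$.

On the annulus $e^{-\tau}<|z|<e^\tau$,
$$\hat\ell(z)=\frac{2z\sinh\tau}{(e^\tau-z)(z-e^{-\tau})}.$$
Hence $(e^\epsilon Q-P)*g$ has generating function
$$2z\sinh\tau\;\hat H_\epsilon(z)\,\hat p_Z(z)\Big(1+\frac{e^{t_+}-e^\tau}{e^\tau-z}\Big)\Big(1+\frac{e^{-\tau}-e^{-t_-}}{z-e^{-\tau}}\Big).$$
Every factor has nonnegative Laurent coefficients on the annulus. So this inequality holds at all integers, in every system.

*The inequality $Q*g\le e^\epsilon P*g$.* Suppose $u=\sigma\tau\ge u_2+\nu$. By deleting users, we may assume $u\le u_2+\nu+1$. Then (10) and Lemma 2(d) give, at all integers,
$$\log\frac{P*g}{Q*g}\ge c\tau^2\Big(1-\frac1{R(u_2+\nu)}-o(1)\Big).$$
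Since $R$ is strictly increasing, $R(u_2+\nu)>1/2$. The right side therefore exceeds $-\epsilon$ for small $\epsilon$. So $\underline\theta$ is private, and Theorem 1 gives $\theta^*=\underline\theta$.

*Below the threshold.* Suppose $\sigma\tau\le u_2-\nu$. Add always-present users who report fair bits until $\sigma\tau=u_2-\nu+o(1)$. By (9), the enlarged system satisfies
$$\frac{L_\rho(\underline\theta)}\epsilon\to\frac{F_2(u_2-\nu)}{(u_2-\nu)^2}>1.$$
The original loss is at least as large, so $\theta^*>\underline\theta$. ∎

**Example.** Table 3 of [1] uses the laws
$$P=(0.4,\,0.1,\,0,\,0.1,\,0.4),\qquad Q=(0,\,0.05,\,0.9,\,0.05,\,0)$$
on $\{1,\dots,5\}$. Here $H=(0.4,0.85,0.4)$, so Theorem 4 applies with $c=1.65$. The floor is determined by
$$0.8\cosh(2/\underline\theta)+0.2\cosh(1/\underline\theta)=e^\epsilon\big(0.9+0.1\cosh(1/\underline\theta)\big).$$

| $\epsilon$ | Scale in [1] | Ceiling $\overline\theta$ | Floor $\underline\theta$ |
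|---|---|---|---|
| $0.1$ | $20$ | $17.0$ | $4.0$ |
| $0.01$ | $200$ | $170$ | $12.8$ |
| $\to0$ | $2/\epsilon$ | $\sim1.7/\epsilon$ | $\sim\sqrt{1.65/\epsilon}$ |

As $\epsilon\to0$, regular systems reach the floor at $\sigma^2\approx0.62/\epsilon$. The explicit bound (4) is more conservative. It certifies $\theta=5$ at $\epsilon=0.1$ for every $0.4$-regular system with $d=5$ and $m\ge6000$.

Proposition 1 cannot give these scales, even when applied to the whole sum. The largest value of $X$ under $P$ exceeds the largest under $Q$ by $1$. Every coupling moves all the mass in that row by at least $1$, so the row condition forces $\theta\ge1/\epsilon$ in every system.

## 5 Conclusion

For sums of independent reports in $\{0,\dots,d\}$, we identified the secret pairs on which presence probabilities can affect Laplace calibration. They have no effect on $\mathbb S_{a,b}$, $\mathbb S_{a,\perp}$, $\mathbb S_{P,\perp}$ or Bernoulli pairs. In regular systems and for small $\epsilon$, they change the order of the least scale exactly when the two means agree. We also found the leading constant and, for strict mean-preserving spreads, the threshold at which further users stop helping.

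Our lower bounds concern Laplace noise only, and Theorems 3 and 4 are asymptotic for a fixed pair. Real-valued reports and non-regular systems remain open, and Remark 3 shows that the answer can change there. We also leave open whether an analogue of the exact equality in Theorem 4 holds for $k\ge3$.

## Appendix

### A Proof of Lemma 2

(a) Moving $k-1$ derivatives onto $\varphi$ gives
$$J_k(u,v)=\frac{\int\operatorname{sgn}(\xi-v)\,e^{-u|v-\xi|}\varphi^{(k-1)}(\xi)\,d\xi}{\int e^{-u|v-\xi|}\varphi(\xi)\,d\xi}.$$
Multiply both integrals by $e^{u|v|}$. The factor $e^{u(|v|-|v-\xi|)}$ is at most $e^{u|\xi|}$, and equals $e^{\pm u\xi}$ when $\pm v>|\xi|$. Dominated convergence gives the continuous extension.

For $k=1$, we have $|J_1|\le1$ with equality at $v=\pm\infty$, so $F_1(u)=u$. For $k\ge2$,
$$|J_k(u,\pm\infty)|=u^{k-1},\qquad J_k(0,v)=-2\varphi^{(k-2)}(v).$$
Thus $\max_v|J_k(u,v)|$ is positive and continuous on $[0,\infty)$, and $F_k(u)\ge u^k$.

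(b) Let $u'<u$. By (2), $G_{u'}$ is a combination of $G_u$ and $G_u*e^{-u'|\cdot|}$ with positive coefficients. The inequality $|G_u^{(k)}|\le F_k(u)G_u$ is strict near a zero of $G_u^{(k)}$, and such a zero exists because $\int G_u^{(k)}=0$.

Hence $|G_{u'}^{(k)}|/G_{u'}<F_k(u)$ at every finite $v$. At $v=\pm\infty$ the ratio is $u'^k<F_k(u)$. Compactness gives $F_k(u')<F_k(u)$.

(c) Let $\varphi_u$ be the normal density with mean $0$ and variance $u^2$, and put $h=\frac12e^{-|\cdot|}*\varphi_u$. Rescaling gives
$$F_k(u)/u^k=\sup|h^{(k)}|/h.$$
Further Gaussian convolution preserves any bound $|h^{(k)}|\le Ch$, so this ratio is nonincreasing in $u$. It is continuous and at least $1$. For $k\ge2$, it tends to infinity as $u\to0$, by (a). It remains to show that $|h^{(k)}|\le h$ for $k\ge2$ and large $u$.

At a point $x$, put $t=x/u^2$ and
$$B(t)=\int_0^\infty e^{t\xi-\xi-\xi^2/(2u^2)}\,d\xi.$$
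Direct calculation gives
$$2h=\big(B(t)+B(-t)\big)\varphi_u,\qquad h-h'=B(t)\varphi_u,\qquad h''=h-\varphi_u.\tag{11}$$
Iterating the last identity,
$$h^{(k)}=h^{(k\bmod2)}-(-1)^k\Pi(t)\varphi_u,\qquad\Pi(t)=\sum_{j\in\mathcal J}u^{-j}\mathrm{He}_j(ut).$$
Here $\mathcal J=\{k-2,k-4,\dots\}\cap[0,\infty)$, and $\mathrm{He}_j$ is the monic Hermite polynomial.

The polynomial $\Pi$ contains only the powers $t^j$ with $j\in\mathcal J$, and their coefficients tend to $1$ as $u\to\infty$. All Taylor coefficients of $B$ are positive, and each tends to $1$. Take $u$ so large that the coefficients of $\Pi$ lie in $[0,3/2]$ and the first $k$ coefficients of $B$ are at least $3/4$.

For even $k$, comparing coefficients gives
$$\frac{h-h^{(k)}}{\varphi_u}=\Pi(t)\ge0,\qquad\frac{h+h^{(k)}}{\varphi_u}=B(t)+B(-t)-\Pi(t)\ge0.$$

For odd $k$, we have $(h-h^{(k)})/\varphi_u=B(t)-\Pi(t)$. This is positive for $t\le0$, where $\Pi(t)\le0$. For $t>0$, the inequality $2t^j\le t^{j-1}+t^{j+1}$ gives
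$$B(t)\ge\tfrac34\sum_{j=0}^{k-1}t^j\ge\tfrac32\sum_{j\in\mathcal J}t^j\ge\Pi(t).$$
So $h^{(k)}\le h$ everywhere. Reflecting $x$ gives $-h^{(k)}\le h$.

(d) By (11), $h''/h=1-2/(B(t)+B(-t))$. Its supremum is $1$. Its minimum is attained at $t=0$ and equals $1-1/R(u)$. Since $(h''/h)(uv)=J_2(u,v)/u$, the formulas follow. ∎

### B A Weighted Local Limit Theorem

**Lemma 3.** *Fix $d$, $\gamma$, a finitely supported sequence $H$, an integer $r\ge0$ and $A>0$. Along any sequence of $\gamma$-regular systems with $m\to\infty$,*
$$\sup_{\xi\in\mathbb R}\,e^{A|\xi|}\Big|\sigma^{r+1}(H*\nabla^rp_Z)(\lfloor\mu+\sigma\xi\rfloor)-\hat H(1)\varphi^{(r)}(\xi)\Big|\to0.$$

*Proof.* First let $x=\mu+\sigma\xi$ be an integer. Take $\alpha\in\{-A,A\}$ and write $w=\alpha+\mathrm i\omega$. Cauchy's formula on $|z|=e^{\alpha/\sigma}$ gives
$$e^{\alpha\xi}\sigma^{r+1}(H*\nabla^rp_Z)(x)=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}\Psi(\omega)e^{-\mathrm i\omega\xi}\,d\omega,$$
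where
$$\Psi(\omega)=\hat H(e^{w/\sigma})\,\big[\sigma(1-e^{w/\sigma})\big]^r\,\mathbb Ee^{w(Z-\mu)/\sigma}.$$

For fixed $w$, boundedness of the contributions gives
$$\mathbb Ee^{w(X_j-\mathbb EX_j)/\sigma}=1+\frac{\operatorname{Var}X_j}{\sigma^2}\Big(\frac{w^2}2+O(1/\sigma)\Big)$$
uniformly in $j$. Hence $\mathbb Ee^{w(Z-\mu)/\sigma}\to e^{w^2/2}$, and $\Psi(\omega)\to\hat H(1)(-w)^re^{w^2/2}$.

To dominate $\Psi$, reweight the law of $X_j$ by $e^{\alpha X_j/\sigma}$. For large $\sigma$, the new law still contains a shifted fair bit with weight $\gamma\zeta_j/2$. We also have $\cos(\vartheta/2)\le1-\vartheta^2/\pi^2$ for $|\vartheta|\le\pi$. Using (3), we obtain for $|\omega|\le\pi\sigma$
$$\big|\mathbb Ee^{w(Z-\mu)/\sigma}\big|\le\mathbb Ee^{\alpha(Z-\mu)/\sigma}\exp\Big(-\frac{\gamma m\omega^2}{2\pi^2\sigma^2}\Big)\le C\exp\Big(-\frac{\gamma\omega^2}{2\pi^2d^2}\Big).$$
The remaining factors of $\Psi$ are $O(|w|^r)$.

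So $\Psi$, extended by zero outside $[-\pi\sigma,\pi\sigma]$, converges in $L^1$. Its Fourier integral therefore converges, uniformly in $\xi$, to $e^{\alpha\xi}\hat H(1)\varphi^{(r)}(\xi)$. The two choices of $\alpha$ prove the claim at grid points.

Rounding a general $\xi$ moves it by at most $1/\sigma$. Since $e^{A|\xi|}\varphi^{(r+1)}(\xi)$ is bounded, the claim extends to all $\xi$. ∎
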